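\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Stable seat allocation and weighted proration in airline hub networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
IATA divides an interline fare in proportion to weights attached to flights. Berganti\~nos and Lorenzo (2025) derive this form from normative axioms. We derive it from the requirement that airlines with limited seats can agree on whom to carry. We fix a network with two-way routes and connected hubs, each linked to at least four airports, and consider rules that give every airline on an itinerary a fixed positive fraction of the fare. With one hub, every rule guarantees a seat allocation that no rejected request can block. With two or more hubs, and itineraries of three flights allowed, only weighted rules do, and the weights must be attached to the units that control the seats. Control flight by flight gives exactly IATA's family. On these networks, the worst-case gain from blocking and the distance from the weighted form are polynomially related, with an exponent independent of the network. If groups of requests can block and there are at least two airlines, stability can be guaranteed only by IATA's family under flight-by-flight control.
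\end{abstract}

\section{Introduction}

A proration rule settles accounts among airlines, but it also determines which passengers they want. When a flight is nearly full, its operator compares its share of an interline fare with what the seat would earn otherwise, and the passenger travels only if every airline on the itinerary agrees. Under a badly chosen rule these decisions may be impossible to reconcile: whoever is carried, some airlines would all gain by accepting a rejected passenger.

Berganti\~nos and Lorenzo (2025), henceforth BL, motivate the study of proration by the need to keep an alliance stable. They characterize the weighted flights rules, the family to which the procedure of the International Air Transport Association (IATA) belongs. Their key axiom, ratio preservation, postulates that relative shares are the same across itineraries. Their model has no capacities and no decisions, so it cannot say whether weights have anything to do with stability.

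We add capacities and drop ratio preservation. A rule is \emph{stable} if, for all capacities and booking requests, there is a seat allocation that no rejected request can block. We fix one network, in which routes are flown in both directions, passengers connect at hubs, the hubs are connected to one another, and each hub is linked to at least four airports. Itineraries visit no airport twice. We call the network \emph{multi-hub} if it has at least two hubs and itineraries of three flights are allowed. In this introduction, a rule gives each airline on an itinerary a fixed positive fraction of the fare, and the fractions may depend on the itinerary in any way.

Our first result is a dichotomy. With one hub, or with at most two flights per itinerary and a bipartite graph of hubs, every rule is stable. In all other cases, a rule is stable if and only if it divides each fare in proportion to fixed weights attached to the units that control the seats. If each flight is managed separately, these are the weighted flights rules. If each airline manages a connected system of flights jointly, they are the weighted Shapley values. In particular, IATA's formula is unstable, whatever the weights, once an airline jointly manages two flights of an interline itinerary.

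Our second result shows that the characterization is robust. Let $\delta$ be the factor by which a rule departs from the weighted form, and let $\alpha$ be the factor by which blocking airlines can gain in the worst case, even against the best seat allocation. On every multi-hub network, $\delta^{c}\le\alpha\le\delta$ for an absolute constant $c>0$. The constant does not depend on the number of airports, the length of the itineraries, or who operates the flights.

Our third result lets groups of requests block. On a multi-hub network with at least two airlines, a rule guarantees stability in this stronger sense if and only if control is flight by flight and the rule is a weighted flights rule.

Finally, the case for weights does not rest on the indivisibility of the last seat. With divisible demand and flight-by-flight control, the weighted flights rules are the only ones that always determine a unique stable allocation in the absence of ties. This holds even with one hub.

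\subsection{Related literature}

Kimms and \c{C}etiner (2012) divide alliance revenue through the nucleolus, and Wang (2020), as described in BL, through the Shapley value. Hu et al.\ (2013) construct proration rates that make decentralized inventory control efficient for a given demand. We ask which rules work for every demand.

The closest earlier result is due to Pycia (2012). He shows that the regular sharing rules guaranteeing a stable coalition structure are those that align preferences pairwise, and that they have a Nash bargaining representation. We take from him the question and the regularity axiom. His theorem needs a rich family of coalitions, and each agent joins one coalition. Here the coalitions are the itineraries of a possibly sparse network, and airlines have several flights with many seats. Pairwise alignment is then no longer sufficient (Example \ref{ex}). Gallo and Inarra (2018) and Alcalde-Unzu et al.\ (2024) obtain stability from monotonicity and consistency; the latter also allow restricted coalitions, but only for sufficiency. Gopalakrishnan et al.\ (2014) show that generalized weighted Shapley values are necessary for pure Nash equilibria when the action sets vary freely.

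Several of our tools are known. Existence under a common ranking is due to Farrell and Scotchmer (1988), and parametric rules go back to Young (1987). That cyclic preferences on an odd ring prevent stability is familiar from the roommates problem (Gale and Shapley, 1962; Tan, 1991). The cycles that we call odd holes are those excluded in balanced hypergraphs; see Huang (2022) for their role in matching. Under flight-by-flight control our outcomes are stable hypergraph $b$-matchings (see Bir\'o et al., 2025). The revenue bound of Section \ref{sec:equal} adapts one of Anshelevich et al.\ (2012) for pairs. Our main work is to show that the odd holes of a hub network control all its other cycles, with only a constant-factor loss.

\bigskip

Section 2 gives an example, and Sections 3 and 4 present the model and the axioms. Sections 5 to 8 prove the four results in turn. Section 9 discusses the equal flights rule, and Section 10 concludes.

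\section{Proration and seat control}

A special agreement on a single itinerary can destroy stability.

\begin{example}\label{ex}
Frankfurt (FRA) and Chicago (ORD) are hubs, and each flight is managed separately. The flight ORD--FRA has many free seats. The other five flights below have one each.
\begin{center}
\begin{tabular}{clcc}
Request & Itinerary & Fare & Equal shares\\ \hline
1 & MAD--FRA--ORD & 800 & 400, 400\\
2 & FRA--ORD--DEN & 860 & 430, 430\\
3 & DTW--ORD--DEN & 920 & 460, 460\\
4 & DTW--ORD--FRA--NBO & 1500 & 500, 500, 500\\
5 & MAD--FRA--NBO & 900 & 450, 450
\end{tabular}
\end{center}
With equal shares, carrying 2 and 4 is stable, since each other request needs a seat held by a passenger who pays more for it.

Suppose now that fares on MAD--FRA--NBO are split 40:60, so that request 5 pays 360 and 540. On the flights they share, 2 displaces 1, 3 displaces 2, 4 displaces 3, 5 displaces 4, and 1 displaces 5. Each request takes two of the five scarce seats, so one seat is always empty. One of the two requests for that seat is preferred on its other scarce flight. Hence no allocation is stable.

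If MAD and NBO are not hubs, the flights MAD--FRA and FRA--NBO occur together in no other itinerary. The agreement then violates neither ratio preservation nor pairwise alignment.
\end{example}

\section{The model}

There are finitely many airports and a finite set $F$ of flights, each going from one airport to another. Several flights may have the same origin and destination. Two airports are \emph{neighbors} if a flight joins them. A \textbf{hub network} also has a nonempty set $H$ of airports, called hubs, such that:
\begin{itemize}
\item neighbors are joined by flights in both directions, and every flight starts or ends at a hub;
\item every hub has at least four neighbors;
\item the \emph{hub graph}, whose edges join neighboring hubs, is connected.
\end{itemize}

Fix an integer $L\ge2$. An \textbf{itinerary} is a sequence of at most $L$ consecutive flights that visits no airport twice and whose intermediate airports are hubs. We identify it with its set of flights. For $e,f\in P$, we write $P[e,f]$ for the part of itinerary $P$ with end flights $e$ and $f$; it is again an itinerary. A \emph{connection at hub $A$} is an itinerary of two flights with intermediate airport $A$.

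The network is \textbf{two-sided} if $|H|=1$, or if $L=2$ and the hub graph is bipartite. It is \textbf{multi-hub} if $|H|\ge2$ and $L\ge3$. In the only remaining case, $L=2$ and the hub graph has an odd cycle.

An \textbf{ownership} $\sigma$ assigns to each flight the airline that controls it, drawn from an infinite set of potential airlines. Link two flights if they have the same owner and lie on a common itinerary. The connected classes are called \textbf{divisions}. An itinerary meets at most one division of each airline. Control is \textbf{leg-based} if every division is a single flight. An airline that manages each flight as a separate profit center is represented by giving its flights different owners.

Given $\sigma$, a \textbf{rule} $r$ assigns to each itinerary $P$ and fare $p>0$ amounts $r_i(P,p)\ge0$ that add up to $p$ and vanish for airlines outside $\sigma(P)$. Revenue is summed over passengers. In the terms of BL, we assume additivity and null airline, and that passengers' names do not matter.

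Given positive weights $(w_e)_{e\in F}$, the \textbf{weighted flights rule} is\footnote{BL attach weights to ordered pairs of airports. Their family is the part of ours that treats parallel flights alike.}
\[
W^w_i(P,p)=\frac{\sum_{e\in P:\,\sigma(e)=i}w_e}{\sum_{e\in P}w_e}\,p .
\]
Equal weights give the \textbf{equal flights rule}.

A \textbf{parametric rule} is given by an increasing bijection $h_D$ of $(0,\infty)$ for each division $D$. The \emph{level} of $(P,p)$ is the unique $\lambda$ such that
\[
\sum_{D:\,D\cap P\neq\varnothing}h_D(\lambda)=p,
\]
and the owner of each of these divisions $D$ receives $h_D(\lambda)$. When $h_D(\lambda)=\omega_D\lambda$ for constants $\omega_D>0$, we speak of a \textbf{weighted divisions rule}.

Under leg-based control, the weighted divisions rules are the weighted flights rules. If each airline is a single division, they give the weighted Shapley values (Kalai and Samet, 1987), with positive weights, of the pessimistic game. In that game a coalition is worth the fares of the passengers who fly only with its members.

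A \textbf{seat problem} consists of a positive integer capacity $c_e$ for each flight and a finite set $M$ of requests $j$, each with an itinerary $P^j$ and a fare $p^j$. We write $r_i(j)=r_i(P^j,p^j)$. For $X\subseteq M$, let $X_i$ be the set of requests in $X$ that use a flight of airline $i$. A set of requests \emph{fits} $i$ if it respects the capacities of $i$'s flights. An \textbf{outcome} is a set $X\subseteq M$ that fits every airline.

A request $z\notin X$ \textbf{blocks} $X$ if for each $i\in\sigma(P^z)$ there is $Y\subseteq X_i$ such that $(X_i\setminus Y)\cup\{z\}$ fits $i$ and
\begin{equation}\label{block}
r_i(z)>\sum_{j\in Y}r_i(j).
\end{equation}
As is usual in matching theory, each airline counts only the passengers that it drops itself. An outcome is \textbf{stable} if no request blocks it.

We call $z\notin X$ \emph{dominated} if some flight $e\in P^z$ is full and every request of $X$ on $e$ pays $\sigma(e)$ at least as much as $z$ does. A dominated request does not block. Under leg-based control with positive shares, every other rejected request does.

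\section{Axioms}

The first axiom says that every airline on an itinerary benefits, without bound, from higher fares.

\medskip\noindent\textbf{Regularity.} For each $P$ and $i\in\sigma(P)$, the map $r_i(P,\cdot)$ is an increasing bijection of $(0,\infty)$.

\medskip The second says that the currency does not matter.

\medskip\noindent\textbf{Scale invariance.} $r_i(P,p)=p\,r_i(P,1)$ for all $i$, $P$ and $p$.

\medskip Together they say that each airline on an itinerary receives a fixed positive fraction of the fare. Our main axiom is the following.

\medskip\noindent\textbf{Stability.} Every seat problem has a stable outcome.

\medskip An airline with several flights may want two requests together although it wants neither alone. Following Hatfield et al.\ (2013), a nonempty set $Z\subseteq M\setminus X$ \emph{blocks} $X$ if, for each airline $i$, every subset of $(X\cup Z)_i$ that maximizes $i$'s revenue among those that fit $i$ contains $Z_i$. For a single request this is the earlier definition.

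\medskip\noindent\textbf{Group stability.} Every seat problem has an outcome that no set blocks.

\medskip The last axiom comes from BL and is used only in Corollary \ref{cor:iata}. It concerns a \emph{system} of rules $(r^\sigma)$, one for each ownership.

\medskip\noindent\textbf{Independence of other airlines.} $r_i^\sigma=r_i^{\sigma'}$ whenever $i$ owns the same flights under $\sigma$ and $\sigma'$.

\section{The family of stable rules}

We begin with the sufficient conditions.

\begin{proposition}\label{prop:suff}
Parametric rules satisfy regularity and stability. On a two-sided hub network, every rule satisfies stability.
\end{proposition}

\begin{proof}
Regularity is immediate. Under a parametric rule, examine the requests in decreasing order of level and accept each one for which seats remain. A rejected request has a flight filled by requests of at least its level, so it is dominated.

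On a two-sided network, itineraries have at most two flights. Color the hubs black and white so that neighbors differ. Call a flight \emph{left} if it enters a black hub or leaves a white hub, and \emph{right} otherwise. Every connection has one flight of each kind. After giving each one-flight request a private dummy flight, the requests are the edges of a bipartite multigraph on the flights. Let $e$ rank its requests by $r_{\sigma(e)}$, breaking ties arbitrarily. Every bipartite multigraph with capacities and strict rankings has a feasible set of edges such that each other edge has an endpoint filled with edges that it ranks higher (Gale and Shapley, 1962; Fleiner, 2003). In this outcome every rejected request is dominated.
\end{proof}

On all other hub networks there are no further regular stable rules.

\begin{theorem}\label{th:main}
Fix a hub network that is not two-sided, and any ownership. A rule satisfies regularity and stability if and only if it is parametric. It satisfies regularity, scale invariance and stability if and only if it is a weighted divisions rule.
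\end{theorem}

The proof needs three lemmas. Let $r$ be regular. For $e,f\in P$, define
\[
T^P_{ef}=r_{\sigma(f)}(P,\cdot)\circ r_{\sigma(e)}(P,\cdot)^{-1}.
\]
This map converts what a ticket on $P$ pays the owner of $e$ into what it pays the owner of $f$. Writing composition as a product, we have $T^P_{fg}T^P_{ef}=T^P_{eg}$. Suppose that there are increasing bijections $h_e$ of $(0,\infty)$ with
\begin{equation}\label{pot}
T^P_{ef}h_e=h_f\qquad\text{for all $P$ and all } e,f\in P.
\end{equation}
Then $r$ is parametric. Indeed, $\lambda=h_e^{-1}(r_{\sigma(e)}(P,p))$ does not depend on $e\in P$, and $h_e$ is constant on divisions because $T^P_{ef}=\id$ when $\sigma(e)=\sigma(f)$.

A \textbf{hole} of length $k\ge3$ is a cyclic sequence $(e_0,P_1,e_1,\dots,P_k,e_k)$, with $e_k=e_0$, of $k$ distinct flights and $k$ itineraries such that $P_s\cap\{e_1,\dots,e_k\}=\{e_{s-1},e_s\}$ for all $s$. Its \emph{return map} is
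\[
\Phi=T^{P_k}_{e_{k-1}e_k}\cdots T^{P_1}_{e_0e_1}.
\]
Changing the starting point conjugates $\Phi$, and changing the direction inverts it.

\begin{lemma}\label{lem:hole}
If $r$ is regular and stable, every hole of odd length has $\Phi=\id$.
\end{lemma}

\begin{proof}
Take a hole, of either parity, with $\Phi\neq\id$. Reversing it if necessary, we have $\Phi(t)<t$ for some $t$. Give capacity 1 to $e_1,\dots,e_k$ and capacity $k$ to the other flights. Create one request $s$ on each $P_s$. For $\gamma\ge1$, choose the fares successively so that $r_{\sigma(e_0)}(1)=t$ and $r_{\sigma(e_s)}(s+1)=\gamma\, r_{\sigma(e_s)}(s)$ for $1\le s<k$. When $\gamma=1$, we get $r_{\sigma(e_k)}(k)=\Phi(t)<t$. By continuity, some $\gamma>1$ satisfies
\begin{equation}\label{ring}
r_{\sigma(e_s)}(s+1)\ge\gamma\, r_{\sigma(e_s)}(s)\qquad\text{for all $s$ modulo $k$.}
\end{equation}

Now let $k$ be odd. Each request takes two of the $k$ scarce seats, so every outcome leaves some $e_s$ empty. Then request $s$ is rejected. The only obstacle to carrying it can be request $s-1$ on $e_{s-1}$, so it blocks by (\ref{ring}).
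\end{proof}

We next construct odd holes. The \textbf{connection graph} $\Gamma$ has the flights as vertices and the connections as edges. Every cycle of $\Gamma$ is a hole. The connections at a hub $A$ form a bipartite subgraph $\Gamma_A$, whose sides are the flights entering and leaving $A$. Since $A$ has at least four neighbors, two vertices on the same side have at least two common neighbors. Thus $\Gamma_A$ is 2-connected and has diameter at most 3.

Let $A$ and $B$ be neighboring hubs. Leaving out the flights between $A$ and $B$, let $I_A,O_A$ be the sets of flights entering and leaving $A$, and define $I_B,O_B$ likewise. These four sets are disjoint.
\begin{itemize}
\item An \emph{$A$-pair} is a connection $(x,y')\in I_A\times O_A$. Its \emph{type} is $(a,a')$, where $x$ comes from $a$ and $y'$ goes to $a'$.
\item A \emph{$B$-pair} is a connection $(x',y)\in I_B\times O_B$. Its type is $(b,b')$, where $y$ goes to $b$ and $x'$ comes from $b'$.
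\end{itemize}
At least six types occur on each side. An $A$-pair, a $B$-pair and flights $g,g'$ between the hubs are arranged as follows:
\[
a\xrightarrow{\ x\ }A\xrightarrow{\ g\ }B\xrightarrow{\ y\ }b,
\qquad\qquad
a'\xleftarrow{\ y'\ }A\xleftarrow{\ g'\ }B\xleftarrow{\ x'\ }b'.
\]
They form a cycle $x,g,y,x',g',y'$ of $\Gamma$, which we call a \emph{hexagon}.

Suppose that $L\ge3$. If $a'\ne b'$, then $(x',g',y')$ is an itinerary. Using it to pass directly from $x'$ to $y'$ turns the hexagon into a hole of length five, which we call a \emph{pentagon}. If $a\neq b$, we obtain a pentagon by skipping $g$ in the same way. We record two facts.
\begin{itemize}
\item[(F1)] An $A$-pair and a $B$-pair of different types lie in a common pentagon, for any $g,g'$. Any two pairs are joined by a chain of at most three such links, because each side has at least three types.
\item[(F2)] Every connection at $A$ or $B$ is one of the itineraries of a pentagon. For pairs this follows from (F1). Given $x,g,y$, choose $a'\ne a$ and then $b'\notin\{b,a'\}$. The case of $x',g',y'$ is symmetric.
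\end{itemize}

\begin{lemma}\label{lem:short}
In a multi-hub network, let $e\ne f$ be flights of an itinerary $P$. Some hole of length five or seven begins with $(e,P,f)$ and has a connection among its other itineraries.
\end{lemma}

\begin{proof}
We may assume that $e$ precedes $f$. Let $P[e,f]$ visit $v_0,\dots,v_m$. We use repeatedly that $P$ enters and leaves each airport at most once.

Let $m=2$. If $P=P[e,f]$, apply (F2). Otherwise $P$ has three consecutive flights $x_0,g,y_0$ such that $(e,f)$ is $(x_0,g)$ or $(g,y_0)$, and $g$ goes from a hub $A$ to a hub $B$. In the first case take $x=x_0$ and $y\in O_B\setminus\{y_0\}$. In the second take $y=y_0$ and $x\in I_A\setminus\{x_0\}$. Complete $x,g,y$ to a hexagon with $a'\neq b'$. The only flights of this hexagon in $P$ are $e$ and $f$. So $P$ can replace the connection $(e,f)$ in the pentagon that skips $g'$.

Let $m\ge3$. Choose a flight $g_s$ from $v_{s+1}$ to $v_s$ for $1\le s\le m-2$. Choose a flight $y$ from $v_1$ to an airport outside $\{v_0,v_2\}$, and a flight $x$ to $v_{m-1}$ from an airport outside $\{v_1,v_{m-2},v_m\}$. These flights are distinct and none is in $P$. Join $e,f,x,g_{m-2},g_1,y,e$ by the itineraries
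\[
P,\quad(x,f),\quad(x,g_{m-2}),\quad(g_{m-2},\dots,g_1),\quad(g_1,y),\quad(e,y).
\]
If $m=3$, then $g_{m-2}=g_1$, and omitting the fourth itinerary leaves a hole of length five. If $m=4$, merging the third and fourth into $(x,g_2,g_1)$ gives a hole of length five. If $m\ge5$, splitting the fourth at $g_2$ gives a hole of length seven.
\end{proof}

We state the third lemma with an error term, for use in Section \ref{sec:approx}. Consider two settings, each with a group $\mathcal G$, a metric $\rho$ and a number $\varepsilon$.
\begin{itemize}
\item \emph{General setting}: $\mathcal G$ consists of all increasing bijections of $(0,\infty)$, $\rho$ is the discrete metric, and $\varepsilon=0$.
\item \emph{Linear setting}, for scale invariant rules: $\mathcal G$ consists of the maps $t\mapsto\kappa t$ with $\kappa>0$, $\rho$ is the distance between the numbers $\log\kappa$, and $\varepsilon\ge0$.
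\end{itemize}
In both, $\rho$ is invariant under inversion and under multiplication on either side, so errors add under composition. We write $S\approx S'$ if $\rho(S,S')=O(\varepsilon)$. \emph{Throughout the paper, $O(\cdot)$ hides only absolute constants.} When $\varepsilon=0$, the relation $\approx$ is equality.

We use the following standard fact about potentials.
\begin{itemize}
\item[(F3)] Let the edges of a finite connected graph carry labels $\Theta_{uv}=\Theta_{vu}^{-1}\in\mathcal G$. Suppose that the product along each cycle of length $k$ is within $k\eta$ of $\id$, where $\eta=0$ in the general setting. Then there are $\pi_u\in\mathcal G$ with $\rho(\Theta_{uv}\pi_u,\pi_v)\le\eta$ on every edge.
\end{itemize}
For $\eta=0$, propagate along a spanning tree. In the linear setting, the arc lengths $\log\Theta_{uv}(1)+\eta$ have no negative cycle, and we let $\log\pi_u(1)$ be the distance to $u$ from a fixed vertex.

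When $\{e,f\}$ is a connection, we write $T_{ef}$ for $T^{\{e,f\}}_{ef}$. For a walk in $\Gamma$, we put $[e_0e_1\dots e_k]=T_{e_{k-1}e_k}\cdots T_{e_0e_1}$.

\begin{lemma}\label{lem:rigid}
In a multi-hub network, suppose that every odd hole of length $k$ has $\rho(\Phi,\id)\le k\varepsilon$. Then:
\begin{itemize}
\item[(i)] $T^P_{ef}\approx T^{P[e,f]}_{ef}$ for all $P$ and all $e,f\in P$;
\item[(ii)] there are $h_e\in\mathcal G$ with $T_{ef}h_e\approx h_f$ for every connection $\{e,f\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The hole of Lemma \ref{lem:short} remains a hole when $P$ is replaced by $P[e,f]$. Comparing the two return maps gives (i). We prove (ii) in three steps.

\emph{Step 1: hexagons.} Fix neighboring hubs $A,B$ and flights $g,g'$ as above. Associate the map $[g\,x\,y'g']$ with each $A$-pair and the map $[g\,y\,x'g']$ with each $B$-pair. Suppose that an $A$-pair and a $B$-pair have different types. The return map of their pentagon is $\approx\id$, and by (i) so is that of their hexagon. This says that $[g\,x\,y'g']\approx[g\,y\,x'g']$. By (F1), the maps of all $A$-pairs and $B$-pairs are $\approx S$ for a single $S\in\mathcal G$. Since $g,g'$ were arbitrary, every hexagon has return map $\approx\id$.

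\emph{Step 2: two hubs.} We construct $\varphi_e\in\mathcal G$ such that
\begin{equation}\label{local}
T_{ef}\varphi_e\approx\varphi_f\qquad\text{on every edge of }\Gamma_A\cup\Gamma_B.
\end{equation}
Put $\varphi_g=\id$ and $\varphi_{g'}=S$. Put $\varphi_e=T_{ge}$ for $e\in I_A\cup O_B$, and $\varphi_e=T_{g'e}S$ for $e\in I_B\cup O_A$. Then (\ref{local}) holds by definition on the edges containing $g$ or $g'$, and by Step 1 on the $A$-pairs and $B$-pairs.

Let $\hat g$ be another flight from $A$ to $B$. For any $x\in I_A$ and $y\in O_B$, complete $x,\hat g,y$ to a hexagon through $g'$. Step 1 and the cases of (\ref{local}) already proved give
\[
[x\,\hat g\,y]\varphi_x\approx[x\,y'g'x'y]\varphi_x\approx\varphi_y .
\]
Thus $T_{x\hat g}\varphi_x\approx T_{y\hat g}\varphi_y$ for all such $x$ and $y$, and we take any one of these maps as $\varphi_{\hat g}$. Other flights from $B$ to $A$ are treated symmetrically. This proves (\ref{local}).

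\emph{Step 3: all hubs.} For each hub $A$, apply Step 2 with one neighboring hub. This gives maps $U^A_e$, for the flights $e$ at $A$, such that
\begin{equation}\label{hub}
T_{ef}\approx U^A_f(U^A_e)^{-1}\qquad\text{on every edge of }\Gamma_A.
\end{equation}
Let $A,B$ be any neighboring hubs, with $\varphi$ as in (\ref{local}). Since $\Gamma_A$ has diameter at most 3, the map $\varphi_e^{-1}U^A_e$ is constant on $\Gamma_A$ up to $\approx$. The same holds at $B$. Hence $(U^B_g)^{-1}U^A_g$ is the same, up to $\approx$, for all flights $g$ between $A$ and $B$ in either direction. Let $\Theta_{AB}$ be one of these maps, and let $\Theta_{BA}=\Theta_{AB}^{-1}$.

Let $A_1,\dots,A_k$ be a cycle of the hub graph, and let $g_s$ go from $A_s$ to $A_{s+1}$. Then $g_1,\dots,g_k$ is a cycle of $\Gamma$. By (\ref{hub}), its return map is within $O(k\varepsilon)$ of a conjugate of
\[
\Psi=\Theta_{A_kA_1}\cdots\Theta_{A_1A_2}.
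\]
If $k$ is odd, this cycle is an odd hole. If $k$ is even, then $k\geq 4$ and $(g_1,g_2,g_3)$ is an itinerary. Using it to skip $g_2$ gives an odd hole and, by (i), changes the return map by $O(\varepsilon)$. In both cases $\rho(\Psi,\id)=O(k\varepsilon)$.

By (F3), there are $\pi_A$ with $\Theta_{AB}\pi_A\approx\pi_B$. For each flight $e$, choose a hub $A$ at one of its ends and put $h_e=U^A_e\pi_A$. If the other end is also a hub $B$, then $U^B_e\pi_B\approx U^B_e\Theta_{AB}\pi_A\approx h_e$. Now (\ref{hub}) gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Sufficiency follows from Proposition \ref{prop:suff}. Let $r$ be regular and stable. We prove (\ref{pot}), taking $\varepsilon=0$. If $r$ is scale invariant we use the linear setting, so that the maps $h_e$ are linear.

In a multi-hub network, Lemmas \ref{lem:hole} and \ref{lem:rigid} give (\ref{pot}) for consecutive flights of $P$, and hence for all pairs.

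It remains to consider $L=2$ with an odd cycle of hubs. The flights around that cycle form an odd cycle $C$ of $\Gamma$. Moreover, $\Gamma$ is 2-connected, because each $\Gamma_A$ is, the hub graph is connected, and neighboring hubs share at least two flights. Odd cycles of $\Gamma$ have return map $\id$ by Lemma \ref{lem:hole}.

Let $Z$ be an even cycle. We claim that there is a path $Q$ that meets $Z$ only at its two distinct ends and whose parity differs from that of the two arcs of $Z$ between them. If $C$ meets $Z$ in at least two vertices, these cut $C$ into paths. As $C$ is odd, one of the paths disagrees in parity with the 2-coloring of $Z$, and we take it as $Q$. Otherwise, 2-connectivity gives two disjoint paths from $Z$ to $C$, one of them being the common vertex if there is one. We join them by whichever arc of $C$ gives the required parity.

The path $Q$ forms an odd cycle with each arc of $Z$. So the two arcs define the same map, and $Z$ has return map $\id$. Applying (F3) to $\Gamma$ gives (\ref{pot}).
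\end{proof}

Stability can therefore take the place of ratio preservation in a characterization of IATA's family.

\begin{corollary}\label{cor:iata}
Fix a hub network that is not two-sided. A system of rules satisfies regularity, scale invariance and independence of other airlines, and is stable whenever each airline owns one flight, if and only if it is $W^w$ for some $w$.
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:suff}. For necessity we use the reassignment argument of BL. Let $\sigma$ be any ownership, and let $\tau$ be a one-to-one ownership that uses none of its airlines. Compare both with the ownership that agrees with $\sigma$ on the flights of $i$ and with $\tau$ elsewhere. Independence of other airlines, and the fact that shares add up to the fare, give $r^\sigma_i=\sum_{e:\,\sigma(e)=i}r^\tau_{\tau(e)}$.

Now fix a one-to-one ownership $\tau_0$. By Theorem \ref{th:main}, $r^{\tau_0}=W^w$ for some $w$. Choose $\tau$ using no airline of $\sigma$ or $\tau_0$. The identity, applied first to $\tau_0$ and then to $\sigma$, gives $r^\sigma=W^w$.
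\end{proof}

On a multi-hub network, none of these four axioms can be dropped.
\begin{itemize}
\item Giving weight 2 to the first flight of each itinerary and weight 1 to the others fails only stability.
\item Paying the owner of each flight $e$ the amount $\lambda^{\theta_e}$, with distinct exponents $\theta_e>0$ and $\lambda$ chosen to exhaust the fare, fails only scale invariance.
\item Giving the whole fare to the owner of the first flight fails only regularity. When each airline owns one flight, only one-flight requests can block, and it suffices to carry the best of them.
\item Dividing each fare equally among the airlines on the itinerary fails only independence of other airlines.
\end{itemize}

The conclusion is reversed when airlines manage their flights jointly.

\begin{corollary}
Fix a multi-hub network and an ownership under which some itinerary contains two flights of one airline and a flight of another. Then no weighted flights rule is stable.
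\end{corollary}

\begin{proof}
Take a shortest such itinerary $P$. One of its end flights belongs to an airline that appears more than once in $P$, since otherwise deleting the first flight would give a shorter example. Delete that end flight. The same divisions remain, so a weighted divisions rule gives that airline the same fraction as before, whereas $W^w$ gives it less. Apply Theorem \ref{th:main}.
\end{proof}

\section{Approximately stable rules}\label{sec:approx}

Airlines may not act on small gains. One might hope that tolerating them would admit very different rules in a large network, where small discrepancies can accumulate along long itineraries. We show that it does not.

Let $r$ be regular and scale invariant. For $\alpha\ge1$, an outcome is \emph{$\alpha$-stable} if it is stable when the right side of (\ref{block}) is multiplied by $\alpha$. The \textbf{instability} $\alpha(r)$ is the infimum of the $\alpha$ for which every seat problem has an $\alpha$-stable outcome. The \textbf{distortion} is
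\[
\delta(r)=\min_{w>0}\ \max_{P}\ \max_{e,f\in P}\ \frac{r_{\sigma(e)}(P,1)/w_e}{r_{\sigma(f)}(P,1)/w_f}.
\]
In logarithms this is a linear program, so the minimum is attained. It equals 1 exactly for the weighted divisions rules.

\begin{theorem}\label{th:approx}
There is an absolute constant $c>0$ such that, for every multi-hub network, every ownership and every regular and scale invariant rule $r$,
\[
\delta(r)^{c}\le\alpha(r)\le\delta(r).
\]
\end{theorem}

\begin{proof}
For the upper bound, take optimal weights and put $\lambda_j=\min_{e\in P^j}r_{\sigma(e)}(j)/w_e$. Accept requests in decreasing order of $\lambda_j$ whenever seats remain. A rejected request $z$ has a flight $e$ filled by requests $j$ with $\lambda_j\ge\lambda_z$. For each of them,
\[
r_{\sigma(e)}(z)\le\delta(r)\,w_e\lambda_z\le\delta(r)\,r_{\sigma(e)}(j).
\]
So the outcome is $\delta(r)$-stable.

For the lower bound, let $\alpha>\alpha(r)$ and $\varepsilon=\log\alpha$. If an odd hole of length $k$ has $\Phi(t)=\kappa t$ with $\kappa<1$, then (\ref{ring}) holds with $\gamma=\kappa^{-1/k}$. The proof of Lemma \ref{lem:hole} shows that $\gamma\le\alpha$. Hence Lemma \ref{lem:rigid} applies in the linear setting. We now work additively, with $t^P(e,f)=\log T^P_{ef}(1)$.

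\emph{Step 1: $t^P(e,f)\approx t^{P'}(e,f)$ whenever both itineraries contain $e$ and $f$.} By Lemma \ref{lem:rigid}(i), we may assume that $e$ and $f$ are the end flights of both. If they differ, one of them, say $P$, has a flight $g$ that the other lacks. Then $e,g,f$, joined by $P[e,g]$, $P[g,f]$ and $P'$, form a hole of length three. Using Lemma \ref{lem:rigid}(i) again,
\[
t^{P'}(e,f)\approx t^P(e,g)+t^P(g,f)=t^P(e,f).
\]

Let $\Gamma^*$ be the graph joining two flights when they lie on a common itinerary. Choosing one such itinerary for each edge defines $t(e,f)=-t(f,e)$, and we set $t(e,e)=0$. By Step 1,
\begin{equation}\label{add}
t(e,f)\approx t(e,g)+t(g,f)\qquad\text{if $e,f,g$ lie on a common itinerary.}
\end{equation}
Also, the sum of $t$ around an odd hole of length $k$ is $O(k\varepsilon)$. By Lemma \ref{lem:rigid}(ii), the same holds for every cycle of $\Gamma$.

We extend this bound to every cyclic sequence $e_1,\dots,e_k$, with $k\ge3$, whose consecutive terms lie on a common itinerary. Repetitions are allowed. Let $Q_s$ be an itinerary with end flights $e_{s-1}$ and $e_s$, consisting of one flight if they coincide.

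\emph{Step 2: removing crossings.} Suppose that a flight $g$ lies in two itineraries $Q_s,Q_{s'}$ whose indices are distinct and not cyclically consecutive. Insert $g$ in both places and cut the sequence there. We obtain two cyclic sequences of lengths $k_1,k_2\ge3$, with
\[
(k_1-2)+(k_2-2)=k-2.
\]
By (\ref{add}), the total sum changes by $O(\varepsilon)$. Repeat while possible. By the displayed identity, the process stops after fewer than $k$ cuts, with sequences of total length at most $3k$. It is therefore enough to prove the bound for a sequence in which nonconsecutive itineraries are disjoint.

\emph{Step 3: sequences without crossings.} If $k=3$, either the three flights lie on a common itinerary and (\ref{add}) applies, or they form an odd hole.

Let $k\ge4$. For $s=1,\dots,k$ in turn, let $g$ be the flight of $Q_s\cap Q_{s+1}$ closest to $e_{s-1}$ along $Q_s$. Replace $e_s$ by $g$, and replace $Q_s$ and $Q_{s+1}$ by $Q_s[e_{s-1},g]$ and $Q_{s+1}[g,e_{s+1}]$. By (\ref{add}) and antisymmetry, each replacement changes the sum by $O(\varepsilon)$.

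The itineraries only shrink. So at the end $Q_s\cap Q_{s+1}=\{e_s\}$ for all $s$, and nonconsecutive itineraries are still disjoint. In particular $e_{s-1}\ne e_s$, since $Q_{s-1}\cap Q_{s+1}=\varnothing$. The sequence is now a hole, and there are three cases.
\begin{itemize}
\item If $k$ is odd, it is an odd hole.
\item If $k$ is even and some $Q_s$ has an inner flight, that flight lies in no other $Q_{s'}$. Inserting it gives an odd hole of length $k+1$ and changes the sum by $O(\varepsilon)$.
\item Otherwise every $Q_s$ is a connection, and the sequence is a cycle of $\Gamma$.
\end{itemize}
In each case the sum is $O(k\varepsilon)$.

Applying (F3) to $\Gamma^*$ gives weights with $t(e,f)\approx\log w_f-\log w_e$ on every edge. By Step 1 the same holds for every $t^P(e,f)$. Hence $\log\delta(r)=O(\log\alpha)$, and we let $\alpha$ decrease to $\alpha(r)$.
\end{proof}

\section{Group stable rules}

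By Theorem \ref{th:main}, airlines that manage their flights jointly can secure stability against single requests by using a weighted divisions rule. Against groups of requests no regular rule helps them.

\begin{theorem}\label{th:group}
Fix a multi-hub network and an ownership with at least two airlines. A regular rule satisfies group stability if and only if control is leg-based and the rule is parametric. A regular and scale invariant rule satisfies group stability if and only if control is leg-based and the rule is a weighted flights rule.
\end{theorem}

\begin{proof}
Let control be leg-based and the rule parametric, and take the outcome $X$ of Proposition \ref{prop:suff}. Let $z\in Z\subseteq M\setminus X$, so that $z$ is dominated at some flight $e$. The problem of airline $\sigma(e)$ separates across its flights. One of its optimal choices keeps the $c_e$ best requests on $e$, breaking ties in favor of $X$. This choice omits $z$, so $Z$ does not block.

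Conversely, a group stable rule is stable, so Theorem \ref{th:main} gives its form. Suppose that control is not leg-based. We claim that some hole of length five or seven has two consecutive flights with the same owner, while not all its flights have the same owner.

If no connection has a single owner, apply Lemma \ref{lem:short} to two flights of one airline on a common itinerary. The resulting hole contains a connection, so it has two owners.

Otherwise, some airline $i$ owns a connection at a hub $A$. Suppose that the claim fails, so that $i$ owns all five flights of any pentagon in which it owns two consecutive ones. Let $B$ be any neighboring hub. By (F2), $i$ owns a pentagon, and hence an $A$-pair. By (F1), it owns all $A$-pairs and $B$-pairs, and hence all pentagons of $A$ and $B$. By (F2), it owns every flight at $A$ or $B$. Continuing through the hub graph, $i$ owns all flights. This contradiction proves the claim.

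Label the hole, of length $k\in\{5,7\}$, so that $\sigma(e_0)=\sigma(e_1)\neq\sigma(e_2)$. Then $e_0$ and $e_1$ lie in one division $D$. Take the capacities of Lemma \ref{lem:hole} and one request $s$ on each $P_s$. Choose levels $\lambda_1>\dots>\lambda_k$ so close to 1 that
\[
h_D(\lambda_1)<h_D(\lambda_2)+h_D(\lambda_k).
\]
Every outcome $X$ leaves some $e_s$ empty, where $0\le s\le k-1$. If this happens for some $s\le k-2$, then request $s+1$ blocks, because it has a higher level than its only rival on $e_{s+1}$.

Otherwise only $e_{k-1}$ is empty, so $X=\{1,3,\dots,k-2\}$. Let $Z=\{2,k\}$. The only conflicts in $X\cup Z$ are between 1 and $k$ on $e_0$, between 1 and 2 on $e_1$, and between 2 and 3 on $e_2$. Airline $\sigma(e_0)$ strictly prefers to drop 1. Airline $\sigma(e_2)$ strictly prefers to drop 3. The other airlines keep all their requests. Hence $Z$ blocks, contradicting group stability.
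\end{proof}

\section{Divisible demand}

Suppose now that control is leg-based and that each request stands for a mass of passengers. A \emph{divisible outcome} is a vector $q\in[0,1]^M$ with $\sum_{j:\,e\in P^j}q_j\le c_e$ for all $e$. It is \emph{stable} if each $z$ with $q_z<1$ has a full flight $e\in P^z$ on which every request $j$ with $q_j>0$ pays $\sigma(e)$ at least as much as $z$. A problem is \emph{tie-free} if no two requests on a common flight pay its owner the same amount.

\begin{theorem}\label{th:div}
Fix any hub network with leg-based control. A regular rule gives exactly one stable divisible outcome in every tie-free problem if and only if it is parametric. A regular and scale invariant rule does so if and only if it is a weighted flights rule.
\end{theorem}

\begin{proof}
Under a parametric rule, order the requests by decreasing level. Requests on a common flight have different levels. So $q$ is a stable divisible outcome exactly when each $q_j$ is the minimum of 1 and the capacities that earlier requests leave on the flights of $P^j$. This determines a unique $q$.

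Conversely, suppose that an even hole has $\Phi\ne\id$. Take the problem satisfying (\ref{ring}), and perturb the fares slightly to make it tie-free while preserving these strict comparisons. Carrying all the odd-numbered requests is stable, and so is carrying all the even-numbered ones. Uniqueness therefore requires $\Phi=\id$ on every even hole. We deduce (\ref{pot}), using the linear setting if $r$ is scale invariant.

With one hub, $\Gamma$ is bipartite and (F3) applies directly. With several hubs, we follow the proof of Lemma \ref{lem:rigid} with $\varepsilon=0$, using even holes instead of odd ones.

For consecutive flights $e,f$ of a longer itinerary $P$, the hexagon in the case $m=2$ of Lemma \ref{lem:short} remains a hole when $P$ replaces $(e,f)$. Hence $T^P_{ef}=T_{ef}$. Step 1 holds because every hexagon is an even hole, and Step 2 is unchanged. In Step 3, an even cycle of hubs gives an even hole, so $\Psi=\id$.

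For an odd cycle $A_1,\dots,A_k$, let $g'_s$ go from $A_{s+1}$ to $A_s$. Choose a neighbor $v\notin\{A_2,A_k\}$ of $A_1$, a flight $y$ from $A_1$ to $v$, and a flight $x$ from $v$ to $A_1$. Then
\[
g_1,\dots,g_k,\ y,\ g'_1,\dots,g'_k,\ x
\]
is an even cycle of $\Gamma$ whose connections go twice around $A_1,\dots,A_k$. By (\ref{hub}), its return map is conjugate to $\Psi^2$. An increasing map whose square is the identity is itself the identity, so $\Psi=\id$. The rest of Step 3 gives (\ref{pot}).
\end{proof}

\section{The equal flights rule}\label{sec:equal}

Stability determines the form of the rule but leaves the weights free. When nothing is known about demand, worst-case revenue favors equal weights. Let $\ell$ be the largest number of flights in an itinerary, and let
\[
\mu(w)=\min_P\min_{e\in P}\frac{w_e}{\sum_{f\in P}w_f}.
\]

\begin{proposition}
Fix a hub network with leg-based control. Under $W^w$, every stable outcome earns at least the fraction $\mu(w)$ of the maximum total revenue, and this bound is tight. The equal flights rule guarantees $1/\ell$, and no regular rule guarantees more.
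\end{proposition}

\begin{proof}
Let $X$ be stable and $X^*$ optimal. Assign each $z\in X^*\setminus X$ to a flight $e$ at which it is dominated. Every request of $X$ on $e$ pays $\sigma(e)$ at least $\mu(w)p^z$. Since $e$ is full, it carries at least as many requests of $X\setminus X^*$ as were assigned to it. Summing over flights gives $\sum_{j\in X\setminus X^*}p^j\ge\mu(w)\sum_{z\in X^*\setminus X}p^z$, which implies the bound.

For the upper bounds, give every flight one seat. Take a request with fare 1 on $P$, and a one-flight request on $e\in P$ with fare slightly above $r_{\sigma(e)}(P,1)$. Carrying only the latter is stable. This proves tightness. For any regular rule, choosing the smallest share on a longest itinerary gives the bound $1/\ell$.
\end{proof}

\section{Conclusions}

On multi-hub networks, the weighted form is a condition for decentralized seat decisions to be compatible. Whether the weights belong to flights, as in IATA's procedure, or to airlines, as in the Shapley value, depends on who controls the seats. The table lists the regular and scale invariant rules that meet each requirement.

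\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Hub network & Control & Requirement & Rules\\ \hline
Two-sided & Any & Stability & All\\
Not two-sided & Leg-based & Stability & Weighted flights\\
Not two-sided & One division per airline & Stability & Weighted Shapley\\
Multi-hub & Leg-based & Group stability & Weighted flights\\
Multi-hub & Other, with $\ge2$ airlines & Group stability & None\\
Any & Leg-based & Uniqueness (Theorem \ref{th:div}) & Weighted flights\\ \hline
\end{tabular}
\end{center}

Some lower bound on the number of neighbors of a hub is needed. On a line of airports the itineraries are intervals, their incidence matrix is totally unimodular, and stable outcomes exist for all preferences (see Bir\'o et al., 2025). We do not know whether three neighbors suffice, nor the best exponent in Theorem \ref{th:approx}. Our results concern rules that divide each ticket separately and requests that are known when seats are allocated. Rules that pool tickets, and demand that arrives over time, remain to be studied.

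\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alcalde-Unzu, J., Gallo, O., Inarra, E., Moreno-Ternero, J.D. (2024). Solidarity to achieve stability. arXiv:2302.07618.
\item Anshelevich, E., Bhardwaj, O., Hoefer, M. (2012). Friendship, altruism, and reward sharing in stable matching and contribution games. arXiv:1204.5780.
\item Berganti\~nos, G., Lorenzo, L. (2025). Applying an axiomatic approach to revenue allocation in airlines problems. arXiv:2512.10418.
\item Bir\'o, P., Cs\'aji, G., Schlotter, I. (2025). Stable hypergraph matching in unimodular hypergraphs. arXiv:2502.08827.
\item Farrell, J., Scotchmer, S. (1988). Partnerships. \emph{Quarterly Journal of Economics} 103.
\item Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28.
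\item Gale, D., Shapley, L.S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69.
\item Gallo, O., Inarra, E. (2018). Rationing rules and stable coalition structures. \emph{Theoretical Economics} 13.
\item Gopalakrishnan, R., Marden, J.R., Wierman, A. (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Mathematics of Operations Research} 39.
\item Hatfield, J.W., Kominers, S.D., Nichifor, A., Ostrovsky, M., Westkamp, A. (2013). Stability and competitive equilibrium in trading networks. \emph{Journal of Political Economy} 121.
\item Hu, X., Caldentey, R., Vulcano, G. (2013). Revenue sharing in airline alliances. \emph{Management Science} 59.
\item Huang, C. (2022). Firm-worker hypergraphs. arXiv:2211.06887.
\item Kalai, E., Samet, D. (1987). On weighted Shapley values. \emph{International Journal of Game Theory} 16.
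\item Kimms, A., \c{C}etiner, D. (2012). Approximate nucleolus-based revenue sharing in airline alliances. \emph{European Journal of Operational Research} 220.
\item Pycia, M. (2012). Stability and preference alignment in matching and coalition formation. \emph{Econometrica} 80.
\item Tan, J.J.M. (1991). A necessary and sufficient condition for the existence of a complete stable matching. \emph{Journal of Algorithms} 12.
\item Young, H.P. (1987). On dividing an amount according to individual claims or liabilities. \emph{Mathematics of Operations Research} 12.
\end{list}

\end{document}
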